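# Rate-Optimal Parameter Estimation on the Dynamic Factor Augmented Regression Model with Unknown Noise Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse factor-augmented regression with serially dependent noise. Existing LASSO bounds get worse as the dependence grows. We show that dependence can instead improve the rate, even when nothing is known about it. A polynomial-time estimator attains a generalized least squares rate for every weakly stationary noise, at the cost of a constant factor in the sample size and a remainder that is exponentially small in the dimension. It requires no mixing, no spectral density and no moments beyond the second. We prove a matching local minimax lower bound for every noise covariance, and we find the exact minimax rates for autoregressive and over-differenced noise. In the latter case the error can be of order $s\log(d/s)/n$, the square of the usual rate.

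# Chapter 1. Introduction

## 1.1 Background

The factor augmented regression model of Fan et al. [2023a] is
$$x_t=Bf_t+u_t,\qquad Y_t=f_t^\top\gamma^*+u_t^\top\beta^*+e_t,\qquad t=1,\dots,n. \tag{1.1}$$
Only $x_t\in\mathbb R^d$ and $Y_t$ are observed. There are $K$ factors, and $\beta^*$ has at most $s\ge1$ nonzero entries. Put
$$\varphi^*=\gamma^*-B^\top\beta^*,\qquad \tau=|\varphi^*|_2^2/d,\qquad k=s\log(\mathrm ed/s).$$

Fan et al. [2023a] analyze the LASSO with estimated factors under i.i.d. noise. Zou [2023, Theorem 2.3] allows noise with moments of all orders and geometrically decaying functional dependence, in the sense of Wu and Wu [2016]. With $\nu\ge0$ the tail index of the noise, that theorem reads
$$|\hat\beta_\lambda-\beta^*|_2^2=O_{\mathbb P}\Big(\frac{s(\log d)^{1+2\nu}}{n}+\frac{s\tau\log d}{n}+\frac{s\tau}{d}+\frac{sd\tau\log d}{n^3}\Big). \tag{1.2}$$

Other bounds for dependent data appear in Basu and Michailidis [2015] and, with factors, in Fan et al. [2023b]. The benchmark in this literature is the white-noise minimax rate $\sigma^2k/n$ [Raskutti et al., 2011, Bellec et al., 2018].

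Generalized least squares can beat that benchmark. In fixed dimension, Hannan [1963] and Hidalgo and Robinson [2002] adapt asymptotically to an unknown spectral density under regularity conditions. In high dimension, the closest work we know is that of Nobari and Gibberd [2024], who apply the LASSO after whitening by an estimated autoregression. We know of no earlier result that covers every stationary noise in sparse regression, with or without factors.

## 1.2 Contribution

Let $\Gamma_\ell$ be the covariance matrix of $\ell$ consecutive noise terms, and let $\sigma^2$ be their variance. For a positive semidefinite $\ell\times\ell$ matrix $G$ and $0<q<\ell$, define
$$\mathfrak r(G,q)=\inf\{x>0:\ x\operatorname{tr}(G+xI)^{-1}\ge q\},\qquad 
\mathcal R_\ell=\mathfrak r(\Gamma_\ell+\tau I,k)+\frac{s\tau}{d}. \tag{1.3}$$
We construct an estimator that uses neither $\Gamma$ nor $\tau$ and satisfies
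$$|\hat\beta-\beta^*|_2^2=O_{\mathbb P}\big(\mathcal R_{\lfloor cn\rfloor}+4^{-d}\sigma^2\big).$$
The second term is negligible under the condition $\log n=o(d)$ of Zou [2023, Theorem 2.1]. The result has three consequences.

1. It always improves (1.2). Indeed $\mathcal R_{\lfloor cn\rfloor}\le C\{(\sigma^2+\tau)k/n+s\tau/d\}$, with no tail or dependence condition.
2. It can be polynomially smaller than the white-noise benchmark. For $e_t=\varepsilon_t-\varepsilon_{t-1}$ and $\tau\le1$, it has order $(k/n)^2+\sqrt\tau\,k/n+s\tau/d$.
3. It is optimal, in the senses made precise in Theorem 3.1, even among estimators that know $\Gamma$.

The estimator uses the gradient of a regularized Hankel log-determinant. That function was introduced as a rank surrogate by Fazel et al. [2003]; see also Kümmerle and Mayrink Verdun [2018]. Our main new steps are a lower bound on its Laplacian at every point (Lemma 2.5) and a concentration inequality for its gradient with no logarithmic loss (Lemma 2.7).

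Several other devices are borrowed:

- the penalized Dantzig selector [Candès and Tao, 2007, Juditsky and Nemirovski, 2011];
- a random probe for estimating a divergence [Ramani et al., 2008];
- the intersection rule of Lepski [1990] and Goldenshluger and Nemirovski [1997];
- the representation of the factor effect as a dense coefficient [Ćevid et al., 2020];
- the entropy method for unbounded variables [Maurer and Pontil, 2021].

The equation in (1.3) also resembles the state evolution of vector approximate message passing [Rangan et al., 2019].

## 1.3 Structure

Chapter 2 gives the assumptions, the estimator and the upper bounds. Chapter 3 proves the lower bounds. Chapter 4 computes the rate in examples, and Chapter 5 discusses the scope of the results.

## 1.4 Notation

We write $|v|_p$ for vector norms, with $|v|=|v|_2$. The Euclidean norm of the $q$ entries of $v$ largest in modulus is $|v|_{(q)}$, and $\iota_i$ is the $i$th coordinate vector. For matrices, $\|\cdot\|$, $\|\cdot\|_{\mathbb F}$, $\|\cdot\|_{\max}$ and $\|\cdot\|_\infty$ are the spectral, Frobenius, entrywise and maximal row-sum norms. The sub-Gaussian norm is $\|\cdot\|_{\psi_2}$. Unless stated otherwise, the positive constants $c,C$ depend only on $K$ and the constant $c_0$ below.

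Let $\bar s=s+K$ and $|v|_*=|v|_2+|v|_1/\sqrt{\bar s}$. We use four standard facts [Vershynin, 2018, Chapters 2, 4, 8 and 10].

**(F1)** Every vector $v$ is a sum of $\bar s$-sparse vectors whose Euclidean norms add up to at most $|v|_*$.

**(F2)** The $\bar s$-sparse unit vectors of $\mathbb R^{d+K}$ contain a net of size $\exp(Ck)$. The supremum of the modulus of a linear or bilinear form over these vectors is at most twice its maximum over the net.

**(F3)** A vector with independent centered entries of bounded $\psi_2$-norm has bounded $\psi_2$-norm. For $x\le n$, an average of $n$ i.i.d. products of two variables of bounded $\psi_2$-norm is within $C\sqrt{x/n}$ of its mean, with probability at least $1-2\exp(-x)$. An $n\times d$ matrix with independent centered rows of bounded $\psi_2$-norm has spectral norm at most $C(\sqrt n+\sqrt d)$, with probability at least $1-2\exp(-n)$.

**(F4)** (Talagrand's comparison inequality.) Let $\mathsf N\le|\cdot|_2$ be a seminorm, let $\|y\|_{\psi_2}\le C$, and let $g_0$ be standard Gaussian. Then $\mathsf N(y)\le C(\mathbb E\mathsf N(g_0)+\sqrt x)$ with probability at least $1-2\exp(-x)$.

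# Chapter 2. Dynamic Factor Augmented Regression Model

In (1.1), the pairs $(f_t,u_t)$ are i.i.d. and centered, with $\operatorname{Cov}(f)=I_K$, $\operatorname{Cov}(f,u)=0$ and $\operatorname{Cov}(u)=\Sigma$. Throughout, we assume
$$\epsilon:=\sqrt{k/n}+\sqrt{s/d}\le c_* \tag{2.1}$$
for a sufficiently small constant $c_*$. This is weaker than the condition $s(1/d+\log d/n)\to0$ used for (1.2). It forces $d$ and $k\ge\log(\mathrm ed)$ to be large.

## 2.1 Factor Estimation

**Assumption 2.1 (Factors).** $\|f\|_{\psi_2}\le c_0$.

**Assumption 2.2 (Factor Loadings).** The eigenvalues of $B^\top B$ lie in $[d/c_0,c_0d]$, and $\|B\|_{\max}\le c_0$.

**Assumption 2.3 (Idiosyncratic Error).** $\|u\|_{\psi_2}\le c_0$, $\lambda_{\min}(\Sigma)\ge1/c_0$ and $\|\Sigma\|_\infty\le c_0$.

Projecting the response on estimated factors would disturb the time structure of the noise. We therefore learn a cross-sectional transformation from the first half of the sample and apply it to each later observation.

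Let $X_0=F_0B^\top+U_0$ contain the first $\lfloor n/2\rfloor$ covariate vectors as rows. Let $\hat R\in\mathbb R^{d\times K}$ contain its leading right singular vectors, and put $\hat\Pi=\hat R\hat R^\top$. Relabel the remaining $m=\lceil n/2\rceil$ observations as $t=1,\dots,m$, and set
$$z_t=\big((I-\hat\Pi)x_t,\ d^{-1/2}\hat R^\top x_t\big)\in\mathbb R^{d+K}.$$
For the rest of this chapter, $Y,e\in\mathbb R^m$ and $Z=(z_1,\dots,z_m)^\top$ refer to these observations.

**Lemma 2.1.** *Under Assumptions 2.1–2.3, the following holds with probability at least $1-C\exp(-2k)$ over $(F_0,U_0)$. There are vectors $b$ and $\theta^*=(\beta^*,w^*)$, determined by $X_0$ and the parameters, such that*
$$Y_t=z_t^\top\theta^*+\xi_t+e_t,\qquad \xi_t=-u_t^\top b.$$
*Conditionally on $(F_0,U_0)$, for every $\theta\in\mathbb R^{d+K}$:*

*(i) $\|z_t^\top\theta\|_{\psi_2}\le C|\theta|_*$;*

*(ii) $\mathbb E(z_t^\top\theta)^2\ge c|\theta|^2$ whenever $|\theta|_*\le4|\theta|$;*

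*(iii) $\|\xi_t\|_{\psi_2}\le C\sqrt\tau$, $\ \mathbb E\xi_t^2\ge c\tau$, and $|\mathbb E\,\xi_tz_t^\top\theta|\le C\epsilon\sqrt\tau\,|\theta|_*$.*

*Proof of Lemma 2.1.* Let $\eta=n^{-1/2}+d^{-1/2}$, so that $\eta\sqrt s\le\epsilon$. By (F2) and (F3), with the stated probability all singular values of $F_0$ have order $\sqrt n$, and
$$\|U_0\|\le C\eta\sqrt{nd},\qquad |U_0v|\le C\sqrt n,\qquad |F_0^\top U_0v|\le C\sqrt{nk}$$
for all $\bar s$-sparse unit vectors $v$.

Weyl's inequality gives $\sigma_K(X_0)\ge c\sqrt{nd}$ and $\sigma_{K+1}(X_0)\le\|U_0\|$. Let $\hat P$ project on the $K$ leading left singular vectors. The matrix $(I-\hat P)X_0=X_0(I-\hat\Pi)$ has norm at most $\|U_0\|$. Hence
$$\|(I-\hat P)F_0\|\le C\eta\sqrt n,\qquad \|(I-\hat\Pi)B\|\le C\eta\sqrt d. \tag{2.2}$$
In particular, the singular values of $Q=B^\top\hat R/\sqrt d$ lie in $[c,C]$.

Let $v$ be an $\bar s$-sparse unit vector. Since $|B^\top v|\le C\sqrt s$, we get
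$$|\hat R^\top v|\le\frac{|X_0v|}{\sigma_K(X_0)}\le C\sqrt{s/d},\qquad |(I-\hat P)X_0v|\le C\sqrt n.$$
Now consider the identity
$$F_0^\top F_0B^\top(I-\hat\Pi)v=F_0^\top(I-\hat P)X_0v-F_0^\top U_0v+F_0^\top U_0\hat\Pi v.$$
The three terms on the right have norms at most $Cn\eta$, $C\sqrt{nk}$ and $Cn\eta\sqrt s$. Thus $|B^\top(I-\hat\Pi)v|\le C\epsilon$.

For an arbitrary $\theta=(v,w)$, put $M\theta=(I-\hat\Pi)v+\hat Rw/\sqrt d$. By (F1),
$$|M\theta-v|+|B^\top M\theta-Qw|\le C\epsilon|\theta|_*. \tag{2.3}$$
Since $z_t^\top\theta=f_t^\top B^\top M\theta+u_t^\top M\theta$, with uncorrelated summands, (i) and (ii) follow.

Set $\psi=(B^\top\hat\Pi B)^{-1}\varphi^*$, $b=\hat\Pi B\psi$ and $w^*=\sqrt d\,\hat R^\top(\beta^*+b)$. Then $B^\top b=\varphi^*$ and $M\theta^*=\beta^*+b$. Because $Y_t=x_t^\top\beta^*+f_t^\top\varphi^*+e_t$, this proves the representation of $Y_t$. Moreover,
$$|b|^2\asymp\tau,\qquad |b-B\psi|\le C\eta\sqrt\tau,\qquad |\Sigma B\psi|_\infty\le C\sqrt{\tau/d}.$$
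Part (iii) follows from these bounds, (2.3), and $\mathbb E\,\xi_tz_t^\top\theta=-b^\top\Sigma M\theta$. □

From now on we condition on a first half for which Lemma 2.1 holds. We write $\Sigma_z=\mathbb Ez_tz_t^\top$ and $\hat\Sigma_z=Z^\top Z/m$.

## 2.2 Estimation of Regression Parameters

### 2.2.1 Log-determinant estimator

Fix a large constant $\Lambda$. For $y\in\mathbb R^m$, let $\mathcal D(y)$ be obtained by minimizing the convex function
$$\theta\mapsto |\theta|_1/\sqrt{\bar s}+\Lambda\,|Z^\top(y-Z\theta)/m|_{(\bar s)}$$
and then keeping the $\bar s$ entries largest in modulus.

**Lemma 2.2.** *With probability at least $1-\exp(-2k)$,*
$$|v^\top(\hat\Sigma_z-\Sigma_z)v'|\le C\sqrt{k/n}\,|v|_*|v'|_*\quad\text{for all }v,v'. \tag{2.4}$$
*If (2.4) holds and $\Lambda\ge C$, then for every $y$,*
$$|\mathcal D(y)-\theta^*|\le4\Lambda\,\Delta(y),\qquad\text{where }\Delta(y)=|Z^\top(y-Z\theta^*)/m|_{(\bar s)}.$$

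*Proof of Lemma 2.2.* The first claim follows from Lemma 2.1(i) and (F1)–(F3).

Let $\theta^*+v$ be the minimizer, and let $S$ be the support of $\theta^*$. Comparing objective values gives
$$|v_{S^c}|_1/\sqrt{\bar s}+\Lambda|\hat\Sigma_zv|_{(\bar s)}\le|v|+2\Lambda\Delta(y).$$
Suppose $|v|>2\Lambda\Delta(y)$. Then $|v|_*\le4|v|$. By Lemma 2.1(ii), (2.4) and (F1),
$$c|v|^2\le v^\top\hat\Sigma_zv\le|v|_*|\hat\Sigma_zv|_{(\bar s)}\le8|v|^2/\Lambda,$$
which is impossible for large $\Lambda$. Passing to a nearest $\bar s$-sparse vector at most doubles the error. □

Let $L=\lfloor m/13\rfloor$ and $N=m-L+1$, so that $N\ge12L$ and $m\le2N$. For $a\in\mathbb R^m$, define an $N\times L$ Hankel matrix and a potential by
$$H(a)_{tj}=N^{-1/2}a_{t+j-1},\qquad \Phi(a)=\tfrac12\log\det\{I+H(a)^\top H(a)\}.$$
Draw a vector $g\in\{-1,1\}^m$ of fair independent signs, independently of the data.

One *update* takes a vector $\theta$ and a scale $\rho>0$, and computes
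$$h=\nabla\Phi\Big(\frac{Y-Z\theta}{\rho}+g\Big),\qquad \hat\kappa=\max\{1,\langle g,h\rangle\}.$$
It returns a new estimate and a radius:
$$\theta^+=\mathcal D\Big(Z\theta+\frac{m\rho}{\hat\kappa}h\Big),\qquad r=\Lambda^2\rho\Big(\sqrt{k/\hat\kappa}+\sqrt{s/d}\Big). \tag{2.5}$$

The estimator has three steps.

1. Put $\hat\theta_0=\mathcal D(Y)$ and $\hat\sigma=|Y-Z\hat\theta_0|/\sqrt m$. If $\hat\sigma=0$, return $\hat\theta_0$. Otherwise let $\rho_1$ be the smallest integer power of 2 that is at least $\Lambda\hat\sigma$, and put $\rho_j=2^{1-j}\rho_1$.
2. For $j=1,\dots,d$, round each entry of $\hat\theta_{j-1}$ to a nearest multiple of $\rho_j/\sqrt{\bar s}$. Apply the update to the rounded vector at scale $\rho_j$, and call the output $(\hat\theta_j,r_j)$.
3. Find the largest $j$ for which the closed balls with centers $\hat\theta_i$ and radii $r_i$, $1\le i\le j$, have a common point. Return such a point.

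The first $d$ coordinates of the returned vector form $\hat\beta$. The computation needs one singular value decomposition, and $O(d)$ matrix inversions and convex programs of polynomial size.

### 2.2.2 Dependence Measure

**Assumption 2.4 (Dependent Noise).** The noise sequence is independent of $(f_t,u_t)_{t\le n}$.

**Remark 2.1.** This independence is part of the model in Zou [2023, Sections 1.1–1.2], although Assumption 2.4 of that thesis records only uncorrelatedness. We drop its causal representation, its geometric contraction condition and its dependence-adjusted Orlicz norm.

We measure dependence by the functional $\mathfrak r$ of (1.3), which is nondecreasing in both arguments. We apply it to $\Gamma_\ell$ and to the sample version
$$\hat\Gamma=H(e)^\top H(e).$$
For centered weakly stationary noise, $\mathbb E\hat\Gamma=\Gamma_L$.

**Lemma 2.3.** *(i) If $G$ is $\ell\times\ell$, then $\mathfrak r(G,q)\le\frac{q}{\ell-q}\cdot\frac{\operatorname{tr}G}{\ell}$.*

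*(ii) If $\hat G$ is random, positive semidefinite and integrable, then $\mathbb E\,\mathfrak r(\hat G,q)\le\mathfrak r(\mathbb E\hat G,q)$.*

*(iii) Let $G_\ell$ be the covariance matrices of a weakly stationary sequence, and let $\ell\ge j\ell'$ for an integer $j\ge1$. Then, for $x>0$,*
$$\operatorname{tr}(G_\ell+xI)^{-1}\ge j\operatorname{tr}(G_{\ell'}+xI)^{-1},\qquad \mathfrak r(G_\ell,jq)\le\mathfrak r(G_{\ell'},q).$$

*Proof of Lemma 2.3.* Part (i) is the inequality between the harmonic and arithmetic means of the eigenvalues of $G+xI$.

For (ii), let $G=\mathbb E\hat G$. The case $G=0$ is trivial. Otherwise fix $x>\mathfrak r(G,q)$ and put
$$Q=(G+xI)^{-1},\qquad t_0=\operatorname{tr}(Q\hat GQ)/\operatorname{tr}(QGQ).$$
For $t>t_0$, the Cauchy–Schwarz inequality gives
$$(\operatorname{tr}Q)^2\le\operatorname{tr}(\hat G+txI)^{-1}\cdot\operatorname{tr}\{Q(\hat G+txI)Q\}\le t\operatorname{tr}(\hat G+txI)^{-1}\cdot\operatorname{tr}Q.$$
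Since $x\operatorname{tr}Q\ge q$, we obtain $\mathfrak r(\hat G,q)\le t_0x$. Now use $\mathbb Et_0=1$.

For (iii), a diagonal block of the inverse of a positive definite matrix dominates the inverse of the corresponding block. Apply this to $j$ disjoint consecutive blocks of length $\ell'$. □

The next four lemmas concern $\Phi$. Write
$$W_a=\{I+H(a)^\top H(a)\}^{-1},\qquad \omega(a)=\operatorname{tr}W_a\le L,\qquad |y|_a=\|H(y)W_a^{1/2}\|_{\mathbb F}.$$
The link with (1.3) is the identity $\omega(e/\rho)=\rho^2\operatorname{tr}(\hat\Gamma+\rho^2I)^{-1}$.

With $H_i=H(\iota_i)$, direct computation gives
$$\|H(y)\|_{\mathbb F}^2\le\frac LN|y|^2,\qquad \|H_i\|\le N^{-1/2},\qquad \sum_{i=1}^mH_i^\top H_i=I. \tag{2.6}$$
In particular, $|y|_a\le|y|$ and $|\iota_i|_a^2\le\omega(a)/N$.

**Lemma 2.4.** *Let $a,y,v\in\mathbb R^m$, $x\in\mathbb R$ and $a'=a+x\iota_i$. Then:*

*(i) $|\nabla\Phi(a)|^2\le\omega(a)$;*

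*(ii) $|\langle y,\nabla\Phi(a+v)-\nabla\Phi(a)\rangle|\le2|y|_a|v|$, and hence $|\nabla^2\Phi(a)y|\le2|y|_a$;*

*(iii) $|\langle y,\nabla\Phi(a')-\nabla\Phi(a)-x\nabla^2\Phi(a)\iota_i\rangle|\le2|y|_a\,x^2/\sqrt N$;*

*(iv) $|\langle y,\{\nabla^2\Phi(a')-\nabla^2\Phi(a)\}\iota_i\rangle|\le2(|y|_a+|y|_{a'})|x|/\sqrt N$;*

*(v) $W_{a'}\preceq(1+|x|/\sqrt N)^2W_a$.*

*Proof of Lemma 2.4.* Put $A=H(a)$, $W=W_a$, $\Psi(A)=A(I+A^\top A)^{-1}$ and $R(A)=(I+AA^\top)^{-1}$. Then
$$\langle y,\nabla\Phi(a)\rangle=\operatorname{tr}\{H(y)^\top\Psi(A)\}.$$
Since $\|\Psi(A)\|_{\mathbb F}^2\le\operatorname{tr}W$, part (i) follows.

Using $\Psi(A+D)=R(A+D)(A+D)$, one checks that
$$\Psi(A+D)-\Psi(A)=\{R(A+D)D-\Psi(A+D)D^\top A\}W. \tag{2.7}$$
The matrices $R$, $\Psi$, $W^{1/2}$ and $AW^{1/2}$ are contractions. Move one factor $W^{1/2}$ next to $H(y)$ and apply Cauchy–Schwarz to get (ii).

Both $\mathrm iR(A)$ and $\Psi(A)$ are blocks of the resolvent
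$$\left\{\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}-\mathrm iI\right\}^{-1}.$$
By the resolvent identity, $R$ and $\Psi$ are 1-Lipschitz in spectral norm. The derivative of $\Psi$ is obtained by replacing $A+D$ with $A$ on the right of (2.7). The remainder in (iii) is therefore at most $2|y|_a\|D\|\|D\|_{\mathbb F}$, with $D=xH_i$. This proves (iii). Adding the expansions from $a$ to $a'$ and from $a'$ to $a$ gives (iv).

Finally, $|(v,Av)|\le(1+\|D\|)\,|(v,(A+D)v)|$ for every $v\in\mathbb R^L$. Squaring and inverting gives (v). □

The following inequality holds at every point. This is why the noise needs no regularity.

**Lemma 2.5.** *For every $a\in\mathbb R^m$, $\ \tfrac12\omega(a)\le\operatorname{tr}\nabla^2\Phi(a)\le\omega(a)$.*

*Proof of Lemma 2.5.* Let $M_i=W^{1/2}A^\top H_iW^{1/2}$. Differentiating twice and using (2.6),
$$\operatorname{tr}\nabla^2\Phi(a)=\omega(a)-\sum_i\{\|M_i\|_{\mathbb F}^2+\operatorname{tr}(M_i^2)\}.$$
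Each summand lies in $[0,2\|M_i\|_{\mathbb F}^2]$. Since $N\ge12L$, it suffices to prove
$$\sum_i\|M_i\|_{\mathbb F}^2\le\frac{3L}{N}\,\omega(a). \tag{2.8}$$

Let $v_1,\dots,v_L$ be real orthonormal eigenvectors of $I+A^\top A$, with eigenvalues $\lambda_j$. The vectors $p_j=Av_j$ are orthogonal, and $|p_j|^2\le\lambda_j$. Extend all these vectors by zero to $\mathbb Z$.

Up to a shift, the sequence $(\sqrt N\,p_j^\top H_iv_l)_i$ is the convolution of $p_j$ and $v_l$. Reversing a real sequence preserves the modulus of its Fourier transform. Parseval's identity therefore gives
$$\sum_i\|M_i\|_{\mathbb F}^2=\frac1N\sum_{t=2-L}^{N}\sum_{j,l}\frac{c_{jl}(t)^2}{\lambda_j\lambda_l},\qquad c_{jl}(t)=\sum_{r=1}^Lp_j(t+r-1)v_l(r).$$

There are $2(L-1)$ values of $t$ outside $[1,N-L+1]$. For each of them, Bessel's inequality gives $\sum_jc_{jl}(t)^2/\lambda_j\le1$. Together they contribute at most $2L\omega(a)/N$.

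For $1\le t\le N-L+1$,
$$c_{jl}(t)=N^{-1/2}\sum_{r,r'}a_{t+r+r'-2}\,v_j(r')v_l(r),$$
which is symmetric in $j$ and $l$. Let $S_{jl}$ be the sum of $c_{jl}(t)^2$ over these $t$. Since the $v_l$ form an orthonormal basis, $\sum_lS_{jl}\le L|p_j|^2\le L\lambda_j$. By symmetry and the inequality $2/(\lambda_j\lambda_l)\le\lambda_j^{-2}+\lambda_l^{-2}$,
$$\sum_{j,l}\frac{S_{jl}}{\lambda_j\lambda_l}\le\sum_j\lambda_j^{-2}\sum_lS_{jl}\le L\,\omega(a).$$
This proves (2.8). □

In the next two lemmas, $a_0\in\mathbb R^m$ is fixed and $\omega_0=\omega(a_0)$. The pairs $(y_i,\zeta_i)$, $i\le m$, are independent and centered, and their entries have $\psi_2$-norm at most $C_0$. The two entries of a pair may be dependent. We put $a=a_0+\zeta$, and constants depend only on $C_0$.

**Lemma 2.6.** *The variable $V=\omega(a)+|y|_a^2$ satisfies $\log\mathbb E\exp(cV)\le C(\omega_0+1)$.*

*Proof of Lemma 2.6.* Put $W_0=W_{a_0}$ and $\chi=\|W_0^{-1/2}W_a\|_{\mathbb F}$. We have
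$$\omega(a)\le\sqrt{\omega_0}\,\chi,\qquad \chi\le\sqrt{\omega(a)}+|\zeta|_a. \tag{2.9}$$
The first bound is Cauchy–Schwarz. For the second, write $\chi^2=\|W_a\|_{\mathbb F}^2+\|H(a_0)W_a\|_{\mathbb F}^2$, substitute $H(a_0)=H(a)-H(\zeta)$, and use the triangle inequality.

Let $\hat v$ be the unitary discrete Fourier transform of $v\in\mathbb R^m$, and let $\phi_l=N^{-1/2}(\exp(2\pi\mathrm ilj/m))_{j\le L}$. Completing $H(v)$ cyclically to $m$ rows shows that
$$H(v)^\top H(v)\preceq\sum_{l=1}^m|\hat v_l|^2\phi_l\phi_l^*,\qquad \sum_{l=1}^m\phi_l\phi_l^*=\frac mNI\preceq2I.$$
Put $\pi_l=\phi_l^*W_0\phi_l$, so that $\sum_l\pi_l\le2\omega_0$. Since $\phi_l^*W_a\phi_l\le\sqrt{\pi_l}\,|W_0^{-1/2}W_a\phi_l|$, Cauchy–Schwarz gives
$$|v|_a^2\le\sqrt2\,\chi\Big(\sum_l\pi_l|\hat v_l|^4\Big)^{1/2}\quad\text{for every }v. \tag{2.10}$$

Fix $x\ge1$ and put $\Omega=\omega_0+x$. Define the nonrandom seminorm
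$$\mathsf N(v)=\inf_{v=v'+v''}\Big\{\Omega^{1/4}\Big(\sum_l\pi_l|\hat v'_l|^4\Big)^{1/4}+|v''|\Big\}.$$
It satisfies $\mathsf N\le|\cdot|$, and its Gaussian mean is at most $(6\Omega\omega_0)^{1/4}$. By (F4), $\mathsf N(y)+\mathsf N(\zeta)\le C\sqrt\Omega$ with probability at least $1-4\exp(-x)$. On this event, (2.10) yields
$$|y|_a+|\zeta|_a\le C(\chi^{1/2}\Omega^{1/4}+\Omega^{1/2}).$$
By (2.9), $\chi$ obeys a bound of the same form. Hence $\chi\le C\sqrt\Omega$ and $V\le C(\omega_0+x)$. Integrating this tail bound completes the proof. □

**Lemma 2.7.** *Suppose the pairs are also identically distributed, and let $\kappa=\mathbb E\operatorname{tr}\nabla^2\Phi(a)$. Then $c\,\omega_0\le\kappa\le C(\omega_0+1)$. For $x\ge1$, with probability at least $1-2\exp(-x)$,*
$$\big|\langle y,\nabla\Phi(a)\rangle-\kappa\,\mathbb E(y_1\zeta_1)\big|\le C(\sqrt{\omega_0x}+x).$$

*Proof of Lemma 2.7.* By (2.6), $\mathbb EH(a)^\top H(a)=H(a_0)^\top H(a_0)+(\mathbb E\zeta_1^2)I$. The trace of the inverse is convex, so $\mathbb E\omega(a)\ge c\,\omega_0$. The bounds on $\kappa$ now follow from Lemmas 2.5 and 2.6.

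Write $T=\langle y,\nabla\Phi(a)\rangle$, $a^i=a-\zeta_i\iota_i$ and $y^i=y-y_i\iota_i$.

*Step 1: the mean.* Lemma 2.4(iii) and (iv) give
$$|\partial_i\Phi(a)-\partial_i\Phi(a^i)-\zeta_i\partial_{ii}\Phi(a^i)|\le2\zeta_i^2\sqrt{\omega(a^i)}/N,$$
$$|\partial_{ii}\Phi(a)-\partial_{ii}\Phi(a^i)|\le2|\zeta_i|\big\{\sqrt{\omega(a)}+\sqrt{\omega(a^i)}\big\}/N.$$
The vector $a^i$ is independent of $(y_i,\zeta_i)$, and Lemma 2.6 also applies to it. Multiply the first expansion by $y_i$, take expectations and sum over $i$. Together with the second bound, this gives
$$|\mathbb ET-\kappa\,\mathbb E(y_1\zeta_1)|\le C\sqrt{\omega_0+1}. \tag{2.11}$$

*Step 2: the effect of one pair.* Let $t_i^2=y_i^2+\zeta_i^2$, $S=\sum_it_i^2$ and $T^i=\langle y^i,\nabla\Phi(a^i)\rangle$. If $|y^i|^2\le4C_0^2m$, set
$$P_i=|\partial_i\Phi(a^i)|+|(\nabla^2\Phi(a^i)y^i)_i|,\qquad Q_i=2\big\{\sqrt{\omega(a^i)}+|y^i|_{a^i}\big\}/\sqrt N.$$
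Otherwise set $P_i=\sqrt L+2|y^i|$ and $Q_i=0$. In both cases $P_i$ and $Q_i$ do not depend on the $i$th pair, and $Q_i\le C$. Since
$$T-T^i=y_i\,\partial_i\Phi(a)+\langle y^i,\nabla\Phi(a)-\nabla\Phi(a^i)\rangle,$$
Lemma 2.4(i)–(iii) gives
$$|T-T^i|\le P_it_i+Q_it_i^2. \tag{2.12}$$

Put $J=\sum_i(P_i^2+Q_i^2)$, and consider the event $\mathcal E=\{S\le4C_0^2m\}$. On $\mathcal E$, Lemma 2.4(v) gives $W_{a^i}\preceq CW_a$. Also
$$|y^i|_a\le|y|_a+|y_i|\sqrt{\omega(a)/N}\le C\sqrt V.$$
Hence $Q_i^2\le CV/N$. By Lemma 2.4(ii) and (iv),
$$P_i\le|\partial_i\Phi(a)|+|(\nabla^2\Phi(a)y)_i|+Ct_i\sqrt{V/N}.$$
Summing squares and using Lemma 2.4(i)–(ii), we get $J\le CV$ on $\mathcal E$.

Let $\bar T=T-\mathbb ET$. Off $\mathcal E$ we have $J\le CS^2$. We also have $|\bar T|\le CS$ there, because $|T|\le\sqrt L\,|y|$. Since $\mathbb E\exp\{S/(2C_0^2)\}\le2^m$, it follows for $|\lambda|\le c$ that
$$\mathbb E\big[J\mathrm e^{\lambda\bar T}\mathbb I_{\mathcal E^c}\big]\le C\,\mathbb E\big[\mathrm e^{S/(4C_0^2)}\mathbb I_{\mathcal E^c}\big]\le C\,\mathrm e^{-m}2^m\le C. \tag{2.13}$$

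*Step 3: entropy.* Write $\operatorname{Ent}(X)=\mathbb EX\log X-\mathbb EX\log\mathbb EX$. Jensen's inequality gives
$$\frac{\operatorname{Ent}(\mathrm e^{X})}{\mathbb E\mathrm e^X}\le\log\frac{\mathbb E\mathrm e^{2X}}{(\mathbb E\mathrm e^X)^2}\le\log\mathbb E\mathrm e^{2(X-\mathbb EX)}.$$
Apply this to $X=\lambda(T-T^i)$, conditionally on all pairs but the $i$th. By (2.12), $T-T^i$ is the sum of a sub-Gaussian variable of norm at most $CP_i$ and a sub-exponential variable of norm at most $CQ_i$. By Cauchy–Schwarz, the right side is then at most $C\lambda^2(P_i^2+Q_i^2)$ for $|\lambda|\le c$.

Entropy under a product measure is at most the sum of the expected conditional entropies [Boucheron et al., 2013, Chapter 4]. With Step 2 and (2.13), this gives
$$\operatorname{Ent}(\mathrm e^{\lambda\bar T})\le C\lambda^2\{\mathbb E(V\mathrm e^{\lambda\bar T})+1\}.$$
The duality formula for entropy, from the same chapter, gives
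$$\mathbb E(cV\mathrm e^{\lambda\bar T})\le\operatorname{Ent}(\mathrm e^{\lambda\bar T})+\mathbb E\mathrm e^{\lambda\bar T}\cdot\log\mathbb E\mathrm e^{cV}.$$
Combine these two bounds with Lemma 2.6 and $\mathbb E\mathrm e^{\lambda\bar T}\ge1$. For $|\lambda|$ below a small constant, the function $\psi(\lambda)=\log\mathbb E\mathrm e^{\lambda\bar T}$ satisfies
$$\lambda\psi'(\lambda)-\psi(\lambda)\le C\lambda^2(\omega_0+1).$$
Integrating $(\psi/\lambda)'$ yields $\psi(\lambda)\le C\lambda^2(\omega_0+1)$. Chernoff's bound and (2.11) finish the proof. □

### 2.2.3 Estimation Error

We now also condition on $e$. By Assumption 2.4, the triples $(z_t,\xi_t,g_t)$ remain i.i.d.

The constants are chosen in this order: first $\Lambda$, then a large integer $\Lambda_1$, and finally $c_*$. In Lemmas 2.8 and 2.9, $c$ and $C$ do not depend on these three. Afterwards they may.

**Lemma 2.8.** *Let $\sigma_*^2=|e|^2/m+\tau$. With probability at least $1-C\exp(-2k)$,*
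$$|\hat\theta_0-\theta^*|\le C\Lambda\epsilon\sigma_*,\qquad c\sigma_*\le\hat\sigma\le C\sigma_*.$$

*Proof of Lemma 2.8.* By Lemma 2.1, (F2) and (F3), with the stated probability (2.4) holds and
$$\Delta(Y)=|Z^\top(e+\xi)/m|_{(\bar s)}\le C\epsilon\sigma_*,\qquad \Big|\frac{|e+\xi|^2}{m}-\frac{|e|^2}{m}-\mathbb E\xi_1^2\Big|\le C\epsilon\sigma_*^2.$$
Lemma 2.2 gives the first claim. The vector $\hat\theta_0-\theta^*$ is $2\bar s$-sparse, so $|Z(\hat\theta_0-\theta^*)|/\sqrt m\le C\Lambda\epsilon\sigma_*$. Since $\mathbb E\xi_1^2\asymp\tau$, the second claim follows for small $c_*$. □

Call a scale $\rho>0$ *admissible* if $\rho^2\ge\tau$ and $\omega(e/\rho)\ge\Lambda_1k$. Any scale larger than an admissible one is admissible. Let $\mathcal G_\rho$ be the set of $\bar s$-sparse points of $(\rho/\sqrt{\bar s})\mathbb Z^{d+K}$ within distance $\rho$ of $\theta^*$.

**Lemma 2.9.** *Fix an admissible $\rho$. Outside an event of probability $\exp(-3k)$, the following is true whenever (2.4) holds. For every $\theta\in\mathcal G_\rho$, the update (2.5) satisfies*
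$$|\theta^+-\theta^*|\le r\le C\Lambda^2\rho\Big(\sqrt{k/\omega(e/\rho)}+\sqrt{s/d}\Big)\le\rho/4.$$

*Proof of Lemma 2.9.* On a given support, the grid cubes around the points of $\mathcal G_\rho$ are disjoint and lie in a ball of radius $3\rho/2$. Comparing volumes shows that there are at most $C^{\bar s}$ such points. Thus $|\mathcal G_\rho|\le\exp(Ck)$.

Fix $\theta\in\mathcal G_\rho$, and put $\delta=\theta^*-\theta$ and $\omega=\omega(e/\rho)$. Then $|\delta|_*\le3\rho$ and
$$h=\nabla\Phi(e/\rho+\zeta),\qquad \zeta_t=(\xi_t+z_t^\top\delta)/\rho+g_t,\qquad \|\zeta_t\|_{\psi_2}\le C.$$
Apply Lemma 2.7 with $x=Ck$, first to $y=g$ and then to $y=Zv$ for each $v$ in the net of (F2). The number $\kappa\asymp\omega$ is the same in all these applications. A union bound over $\theta$ and $v$ gives
$$|\langle g,h\rangle-\kappa|\le C\sqrt{k\omega},\qquad |\langle Zv,h\rangle-\kappa\,\mathbb E(\zeta_1z_1^\top v)|\le C\sqrt{k\omega}.$$
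For large $\Lambda_1$, we get $\hat\kappa=\langle g,h\rangle\asymp\omega$ and $|\kappa/\hat\kappa-1|\le C\sqrt{k/\omega}$.

Let $\tilde Y=Z\theta+m\rho h/\hat\kappa$. For $v$ in the net,
$$\frac{v^\top Z^\top(\tilde Y-Z\theta^*)}{m}=v^\top(\Sigma_z-\hat\Sigma_z)\delta+\mathbb E(\xi_1z_1^\top v)+O\big(\rho\sqrt{k/\omega}\big).$$
By (2.4), Lemma 2.1(iii) and $\tau\le\rho^2$, the first two terms are $O(\epsilon\rho)$. Since $\hat\kappa\asymp\omega\le n$, we conclude that
$$\Delta(\tilde Y)\le C\rho\big(\sqrt{k/\hat\kappa}+\sqrt{s/d}\big).$$
Lemma 2.2 gives $|\theta^+-\theta^*|\le r$ once $\Lambda\ge4C$. The other two inequalities follow from $\hat\kappa\asymp\omega$ and the choices of $\Lambda_1$ and $c_*$. □

We can now state the main results. The first holds for every individual noise sequence.

**Theorem 2.1.** *Under Assumptions 2.1–2.4 and (2.1), with probability at least $1-\exp(-k)$ conditionally on the noise,*
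$$|\hat\beta-\beta^*|_2^2\le C\Big\{\mathfrak r(\hat\Gamma+\tau I,\Lambda_1k)+\frac{s\tau}{d}+4^{-d}\frac{|e|_2^2}{m}\Big\}.$$

*Proof of Theorem 2.1.* Work on the events of Lemmas 2.1, 2.2 and 2.8. If $\sigma_*=0$, the procedure stops at $\hat\theta_0=\theta^*$. So suppose $\sigma_*>0$.

We have $c\Lambda\sigma_*\le\rho_1\le C\Lambda\sigma_*$. All scales used therefore belong to a set of at most $d+C\le C\exp(k)$ powers of 2, and this set is fixed given $e$. Apply Lemma 2.9 to each admissible scale in the set. The total failure probability is at most $C\exp(-2k)\le\exp(-k)$.

Our choice of constants ensures $\rho_1\ge\sigma_*$ and $|\hat\theta_0-\theta^*|\le\rho_1/2$. By (2.6), $\operatorname{tr}\hat\Gamma\le2L\sigma_*^2$. Hence $\omega(e/\rho_1)\ge L/3\ge\Lambda_1k$, and $\rho_1$ is admissible. Let $j_*\le d$ be the last index with an admissible scale.

Suppose $j\le j_*$ and $|\hat\theta_{j-1}-\theta^*|\le\rho_j/2$. Rounding moves the $\bar s$-sparse vector $\hat\theta_{j-1}$ by at most $\rho_j/2$, so the rounded vector lies in $\mathcal G_{\rho_j}$. Lemma 2.9 gives
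$$|\hat\theta_j-\theta^*|\le r_j\le\rho_j/4=\rho_{j+1}/2.$$
By induction, $\theta^*$ lies in each of the first $j_*$ balls. The returned point therefore lies in the $j_*$th ball too, and $|\hat\beta-\beta^*|\le2r_{j_*}$.

If $j_*=d$, then $r_{j_*}^2\le C4^{-d}\sigma_*^2$. This suffices, because $4^{-d}\le s/d$.

If $j_*<d$, put $\rho=\rho_{j_*}$ and $x=\mathfrak r(\hat\Gamma+\tau I,\Lambda_1k)$. The scale $\rho/2$ is not admissible, so either $\rho^2<4\tau$ or $\rho^2\le4\mathfrak r(\hat\Gamma,\Lambda_1k)\le4x$. In both cases $x>0$ and $\rho^2\le4(x+\tau)$. Consequently
$$\frac{\rho^2k}{\omega(e/\rho)}=\frac{k}{\operatorname{tr}(\hat\Gamma+\rho^2I)^{-1}}\le\frac{4k}{\operatorname{tr}\{\hat\Gamma+(\tau+x)I\}^{-1}}=\frac{4x}{\Lambda_1}.$$
Lemma 2.9 now gives $r_{j_*}^2\le C\{x+(x+\tau)s/d\}\le C(x+s\tau/d)$. □

**Theorem 2.2.** *Suppose, in addition, that the noise is centered and weakly stationary with variance $\sigma^2$. For every $\alpha\in(0,1)$, with probability at least $1-\alpha-\exp(-k)$,*
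$$|\hat\beta-\beta^*|_2^2\le\frac C\alpha\big(\mathcal R_{\lfloor cn\rfloor}+4^{-d}\sigma^2\big). \tag{2.14}$$
*The constants do not depend on the law of the noise. Moreover,*
$$\mathcal R_{\lfloor cn\rfloor}\le C\Big\{\frac{(\sigma^2+\tau)\,s\log(\mathrm ed/s)}{n}+\frac{s\tau}{d}\Big\}. \tag{2.15}$$

*Proof of Theorem 2.2.* Choose $c$ so that $\Lambda_1\lfloor cn\rfloor\le L$. By Lemma 2.3(ii) and (iii),
$$\mathbb E\,\mathfrak r(\hat\Gamma+\tau I,\Lambda_1k)\le\mathfrak r(\Gamma_L+\tau I,\Lambda_1k)\le\mathfrak r(\Gamma_{\lfloor cn\rfloor}+\tau I,k).$$
Theorem 2.1 and Markov's inequality give (2.14). For small $c_*$ we have $\lfloor cn\rfloor\ge2k$, so Lemma 2.3(i) gives (2.15). □

# Chapter 3. Lower Bounds

Let $c_0\ge4K$, and now treat $\tau\ge0$ as given. Consider all models with Gaussian $(f,u)$ that satisfy Assumptions 2.1–2.4, with $\beta^*$ being $s$-sparse, $|\varphi^*|^2\le d\tau$, and noise law $\mathcal N(0,\Gamma_n)$. Define the minimax squared error
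$$\mathcal M_n(\Gamma)=\sup\Big\{x\ge0:\ \inf_{\tilde\beta}\sup\mathbb P(|\tilde\beta-\beta^*|^2\ge x)\ge\tfrac12\Big\}.$$
The inner supremum is over these models. The estimator $\tilde\beta$ may be randomized and may use $\Gamma$.

**Theorem 3.1.** *Assume (2.1). For every stationary covariance $\Gamma$, the following hold.*

*(i) If $\Gamma_n+\tau I$ is invertible and $x\ge0$ satisfies $\log\det\{I+x(\Gamma_n+\tau I)^{-1}\}\le ck$, then $\mathcal M_n(\Gamma)\ge c(x+s\tau/d)$.*

*(ii) There is an integer constant $q$ such that, with $x=\mathfrak r(\Gamma_{qn}+\tau I,k)$, we have $\mathcal M_n(\Gamma+xI)\ge c\,\mathcal R_{qn}$.*

*(iii) With $n'=n\lceil8\log(\mathrm ed/s)\rceil$, we have $\mathcal M_n(\Gamma)\ge c\,\mathcal R_{n'}$.*

**Remark 3.1.** Part (ii) is a local minimax bound. It adds white noise whose variance is at most the rate itself. This changes only the constant $c$ in the leading term of (2.14). Indeed, for $4k\le\ell\le n$ we have $x\le\mathfrak r(\Gamma_\ell+\tau I,2k)$, and so
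$$\mathfrak r(\Gamma_\ell+(\tau+x)I,k)\le\mathfrak r(\Gamma_\ell+\tau I,2k)\le\mathfrak r(\Gamma_{\lfloor\ell/2\rfloor}+\tau I,k).$$
Thus, around every $\Gamma$, the upper and lower rates agree up to constant factors in the error and in the sample size. Part (iii) needs no perturbation, but loses a logarithmic factor in the sample size.

*Proof of Theorem 3.1.* Let the columns $b_1,\dots,b_K$ of $B$ be indicators of disjoint sets of size $d_0=\lfloor d/(2K)\rfloor$. The set $\mathcal J$ of zero rows has at least $d/2$ elements. Take $\varphi^*=\sqrt{d\tau}\,\iota_1$. We bound $\mathcal M_n$ by each of the two terms separately.

*The term $s\tau/d$.* Let $v$ equal $1/(4d)$ on $s$ coordinates of $\mathcal J$, and zero elsewhere. Obtain $B_\pm$ by replacing $b_1$ with $b_1\pm v$, and set
$$\Sigma_\pm=I+BB^\top-B_\pm B_\pm^\top,\qquad \beta_\pm=\mp\sqrt{d\tau}\,v.$$
Since $\|\Sigma_\pm-I\|_\infty\le1/4$, both models satisfy the assumptions. In both,
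$$\operatorname{Cov}(x_t)=I+BB^\top,\qquad \operatorname{Cov}(x_t,Y_t-e_t)=\sqrt{d\tau}\,b_1,\qquad \operatorname{Var}(Y_t-e_t)=d\tau(1-|v|^2).$$
The observations therefore have the same law. Hence $\mathcal M_n\ge|\beta_+-\beta_-|^2/4=s\tau/(16d)$, whatever the noise covariance.

For the other term, take loadings $B$, $\Sigma=I$, and $\beta$ supported in $\mathcal J$. The columns of $X$ indexed by $\mathcal J$ have i.i.d. standard normal entries. Given $X$, after subtracting the known vector $\mathbb E(F\varphi^*\mid X)$, the response has law
$$\mathcal N(X\beta,G),\qquad G=\Gamma_n+\frac{d\tau}{1+d_0}I\succeq\Gamma_n+\tau I.$$

*Part (i).* The sparse Varshamov–Gilbert bound [Massart, 2007, Lemma 4.10] provides $\exp(c'k)$ vectors that are $s$-sparse, have squared norm $x$, and have pairwise squared distances at least $c'x$. For each of them, $\mathbb E(X\beta)(X\beta)^\top=xI$. Therefore
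$$\mathbb E\,\mathrm{KL}\big(\mathcal N(X\beta,G)\,\|\,\mathcal N(0,G+xI)\big)=\tfrac12\log\det(I+xG^{-1})\le ck/2.$$
By Fano's inequality, every test among these vectors has average error probability at least $1-(ck/2+\log2)/(c'k)$. This exceeds $1/2$ for small $c$ and large $k$, which proves (i).

*Part (ii).* We may assume $x>0$. Then $x\operatorname{tr}\{\Gamma_{qn}+(\tau+x)I\}^{-1}=k$. By Lemma 2.3(iii),
$$\log\det\big[I+x\{\Gamma_n+(\tau+x)I\}^{-1}\big]\le x\operatorname{tr}\{\Gamma_n+(\tau+x)I\}^{-1}\le k/q.$$
For $q\ge1/c$, apply (i) to $\Gamma+xI$.

*Part (iii).* Let $x=\mathfrak r(\Gamma_n+\tau I,s/8)$. By Lemma 2.3(iii), $x\ge\mathfrak r(\Gamma_{n'}+\tau I,k)$, and we may assume $x>0$. The eigenvalues $\lambda_i$ of $G$ satisfy $\sum_ix/(\lambda_i+x)\le s/8$. So at most $s/4$ of them are at most $x$, and
$$\sum_{\lambda_i>x}\lambda_i^{-1}\le s/(4x).$$

Give $\beta$ the prior $\mathcal N(0,(x/s)I_s)$ on a fixed support in $\mathcal J$. In an eigenbasis of $G$, we observe $\tilde x_i^\top\beta$ with independent errors of variances $\lambda_i$, where the $\tilde x_i\in\mathbb R^s$ are standard Gaussian. Reveal $\tilde x_i^\top\beta$ exactly whenever $\lambda_i\le x$.

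The posterior is Gaussian on an affine space of dimension at least $3s/4$. Its precision matrix has trace at most $s^2/x+\sum_{\lambda_i>x}|\tilde x_i|^2/\lambda_i$. By Markov's inequality, this is at most $2s^2/x$ with probability at least $3/4$.

On that event, at least $3s/8$ eigenvalues of the posterior covariance exceed $x/(6s)$. The posterior squared error of any estimator then stochastically dominates $\{x/(6s)\}\chi^2_{\lceil3s/8\rceil}$, which exceeds $cx$ with probability at least $3/4$. Since $9/16>1/2$, part (iii) follows. □

# Chapter 4. Examples

Let $\ell=\lfloor cn\rfloor$ be as in Theorem 2.2, and assume $k/n$ is sufficiently small. Lemma 2.3(iii) gives, for $1\le q\le\ell$ and $y>0$,
$$\operatorname{tr}(\Gamma_\ell+yI)^{-1}\ge\frac{\lfloor\ell/q\rfloor}{\lambda_{\min}(\Gamma_q)+y}. \tag{4.1}$$
Spectral densities are normalized so that unit white noise has density 1.

## 4.1 Autoregressive Noise

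This is the noise used in the simulations of Zou [2023].

**Corollary 4.1.** *Let $e_t=\phi e_{t-1}+\varepsilon_t$ be stationary, with innovation variance $\sigma_\varepsilon^2>0$. Uniformly in $|\phi|<1$,*
$$\mathcal R_\ell\le C\Big\{\frac{(\sigma_\varepsilon^2+\tau)k}{n}+\frac{s\tau}{d}\Big\}\le C'\mathcal M_n(\Gamma).$$

*Proof of Corollary 4.1.* We have $\lambda_{\min}(\Gamma_2)\le\sigma_\varepsilon^2$, so (4.1) with $q=2$ gives the first inequality. The spectral density is at least $\sigma_\varepsilon^2/4$, so $\Gamma_n\succeq(\sigma_\varepsilon^2/4)I$. Theorem 3.1(i) with $x=c(\sigma_\varepsilon^2+\tau)k/n$ gives the second. □

The rate depends on the innovation variance. It stays bounded as $|\phi|\to1$, whereas the marginal variance $\sigma_\varepsilon^2/(1-\phi^2)$ diverges.

## 4.2 Over-differenced Noise

Macroeconomic series are commonly differenced before analysis. Differencing white noise $\mu$ times produces a spectral zero of order $2\mu$.

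**Corollary 4.2.** *Suppose the spectral density satisfies $\mathsf f(\lambda)\asymp|\lambda|^{2\mu}$ on $[-\pi,\pi]$ for a real $\mu>1/2$, and let $\tau\le1$. With constants that also depend on $\mathsf f$,*
$$\mathcal R_\ell\le C\Big\{\Big(\frac kn\Big)^{2\mu}+\frac kn\,\tau^{1-1/(2\mu)}+\frac{s\tau}{d}\Big\}\le C'\mathcal M_n(\Gamma).$$
*If $\log n=o(d)$, the middle expression is therefore the minimax rate, and $\hat\beta$ attains it without knowing $\mu$ or $\tau$.*

*Proof of Corollary 4.2.* Put $\vartheta=1/(2\mu)<1$ and $x_0=(k/n)^{2\mu}+(k/n)\tau^{1-\vartheta}$.

We first show that $\lambda_{\min}(\Gamma_q)\le Cq^{-2\mu}$. This is trivial for $q=1$. For $q\ge2$, let $v_t=\psi(t/q)$, where $\psi$ is smooth, positive on $(0,1)$ and zero elsewhere. Then $|v|^2\ge cq$, and the $j$th difference of $v$ has squared norm at most $Cq^{1-2j}$. Take $j=\lceil\mu\rceil$. Parseval's identity and Hölder's inequality give $v^\top\Gamma_qv\le Cq^{-2\mu}|v|^2$.

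Let $x=C_1x_0$, $y=x+\tau$ and $q=\lceil y^{-\vartheta}\rceil$. For large $C_1$ and small $k/n$, we have $q\le\ell$ and $y\le2$. By (4.1),
$$x\operatorname{tr}(\Gamma_\ell+yI)^{-1}\ge cnxy^{\vartheta-1}\ge cn\min\{x^\vartheta,x\tau^{\vartheta-1}\}\ge k.$$
This proves the first inequality.

For any $y>0$, the $t$th diagonal entry of $(\Gamma_n+yI)^{-1}$ equals $\max_{v\ne0} v_t^2/\{v^\top(\Gamma_n+yI)v\}$. By Fourier inversion and Cauchy–Schwarz, it is at most $(2\pi)^{-1}\int(\mathsf f+y)^{-1}\le Cy^{\vartheta-1}$. Hence
$$\log\det\{I+x(\Gamma_n+\tau I)^{-1}\}=\int_\tau^{\tau+x}\operatorname{tr}(\Gamma_n+yI)^{-1}dy\le Cn\min\{x^\vartheta,x\tau^{\vartheta-1}\}.$$
This is at most $ck$ when $x$ is a small multiple of $x_0$. Theorem 3.1(i) gives the second inequality. □

For instance, take standard Gaussian innovations, $e_t=\varepsilon_t-\varepsilon_{t-1}$, $|\varphi^*|_2=O(1)$ and $d=n^2$. Then $\nu=1/2$, and the bounds on the $\ell_2$ error compare as follows.

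| Result | Order of the error |
|---|---|
| Zou [2023], equation (1.2) | $\sqrt{s/n}\,\log n$ |
| White-noise minimax benchmark | $\sqrt{s\log n/n}$ |
| Theorem 2.2, matched by Theorem 3.1 | $s\log n/n$ |

# Chapter 5. Conclusion and Discussion

Theorem 2.2 replaces the dependence penalty in (1.2) by a rate determined by the whole noise covariance. Apart from the exponentially small remainder, this rate is never worse than the white-noise rate and can be polynomially better. Theorem 2.1 also applies to nonstationary and infinite-variance noise.

The results have four limits.

- They concern a new estimator. We do not claim that the ordinary LASSO attains these rates.
- The estimator takes as inputs $K$, an upper bound $s$ on the sparsity, and a constant $\Lambda$ depending on $K$ and $c_0$. The constants have not been optimized.
- As in Zou [2023], the covariates are i.i.d. and independent of the noise. The proof uses both properties.
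- For a fixed irregular covariance with no perturbation, the lower bound leaves a factor $\log(\mathrm ed/s)$ in the sample size. This gap is absent from the local bound and from both examples.
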